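# A Sharp √2 Threshold for Adaptive Quantization of Gradient Innovations in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning method AQUILA quantizes each gradient innovation with $\lfloor\log_2(1+\rho)\rfloor$ bits per coordinate, where the crest factor $\rho$ is the ratio of the innovation's largest magnitude to its root mean square. We ask how many bits an innovation with crest factor $\rho$ needs for training to converge at a dimension-free learning rate. The boundary is $\rho=\sqrt2\,(2^b-1)$. Every bit allocation that keeps $\rho\le c(2^b-1)$, with $1\le c<\sqrt2$, attains the rates of gradient descent up to a factor $O(1/(2-c^2))$. This holds even though quantization can enlarge the error, which the contraction theory of error feedback does not allow. Conversely, consider a deterministic allocation that, for a single value of $j$, uses at most $j$ bits whenever $\rho\le\sqrt2\,(2^j-1)$. However it uses the training history, it needs a learning rate $O(d^{-1/2})$ in dimension $d$. AQUILA's own rule can fail at every learning rate on $\frac12\|\theta\|^2$. Replacing its floor by a ceiling repairs it.

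## I. Introduction

Federated learning (FL) trains a model on data held by many devices, and uploads often dominate its cost. A common remedy is to send the *gradient innovation*, the difference between a local gradient and the server's copy of it. LAG [2] skips small innovations, and LAQ [3] also quantizes them. AQG [4] and AdaQuantFL [5] vary the number of quantization bits during training.

AQUILA, due to Zhao et al. [1], chooses that number from one statistic of the innovation $v\in\mathbb R^d$, its crest factor
$$\rho(v)=\sqrt d\,\|v\|_\infty/\|v\|_2 .$$
It spends $\lfloor\log_2(1+\rho)\rfloor$ bits per coordinate. This formula is derived from a bound on the model deviation in one round, and the convergence analysis in [1] does not use it.

This leaves a basic question. *How many bits does an innovation with crest factor $\rho$ need, if the learning rate is not to deteriorate with the size of the model?* General error-feedback theory does not answer it. That theory requires the quantization error to be a fixed fraction smaller than the innovation, whereas AQUILA's rule produces errors as large as the innovation or larger.

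We make three contributions.

- We construct a potential that contracts whenever $\rho\le c(2^b-1)$ with $c<\sqrt2$. It gives dimension-free convergence, with device skipping, for non-convex and Polyak–Łojasiewicz (PŁ) objectives. No assumption on the quantization errors is needed.

- We prove that $\sqrt2$ cannot be improved, even by allocations that use the entire training history. For the cheapest rule with a given $c\in[1,\sqrt2)$, the largest dimension-free learning rate is $\Theta((2-c^2)/L)$.

- We show that, away from the boundary, a nondecreasing rule has critical learning rate $\Theta(1)$, $\Theta(d^{-1/2})$ or $0$. AQUILA's rule is in the last class. Forcing it to use at least two bits moves it to the middle class, and rounding upward moves it to the first.

## II. Background and Related Works

A server and $M$ devices minimize $f=\frac1M\sum_{m=1}^Mf_m$ over $\mathbb R^d$, using exact local gradients. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The root mean square of $v$ is $s(v)=\|v\|/\sqrt d$.

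**Definition 1** (Quantizer of [1], [3]). *For $v\ne0$ and an integer level $b\ge1$, let $R=\|v\|_\infty$ and $h=R/(2^b-1)$. The vector $Q_b(v)$ is obtained by rounding every entry of $v$ to a nearest point of*
$$\{\pm h,\pm3h,\dots,\pm(2^b-1)h\}.$$
*Ties are broken by any fixed convention, and $Q_b(0)=0$.*

The grid does not contain zero. Entries of magnitude $R$ are reproduced exactly, and every error is at most $h$ in magnitude. Also,
$$h/s(v)=\rho(v)/(2^b-1).\tag{1}$$

Training starts from $q_m^{-1}=0$. In round $k$, device $m$ chooses a level $b_m^k$ and computes
$$v_m^k=\nabla f_m(\theta^k)-q_m^{k-1},\qquad \Delta q_m^k=Q_{b_m^k}(v_m^k),\qquad \varepsilon_m^k=v_m^k-\Delta q_m^k.\tag{2}$$
Following [1], the device skips its upload if $k\ge1$ and
$$\|\Delta q_m^k\|^2+\|\varepsilon_m^k\|^2\le\frac{\beta}{\alpha^2}\|\theta^k-\theta^{k-1}\|^2.\tag{3}$$
In that case $q_m^k=q_m^{k-1}$. Otherwise $q_m^k=q_m^{k-1}+\Delta q_m^k$. The server then sets
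$$q^k=\frac1M\sum_mq_m^k,\qquad\theta^{k+1}=\theta^k-\alpha q^k.\tag{4}$$
The right side of (3) therefore equals $\beta\|q^{k-1}\|^2$.

**Definition 2** (Policies and rules). *A policy chooses each level deterministically from the iterates so far and all local losses and gradients at those iterates. A rule is a policy of the form $b_m^k=b(\rho(v_m^k))$, where the function $b$ does not depend on $d$.*

Two rules matter most here:
$$b_{\rm A}(\rho)=\lfloor\log_2(1+\rho)\rfloor,\qquad b_c(\rho)=\lceil\log_2(1+\rho/c)\rceil.\tag{5}$$
The first is AQUILA's. The second is the smallest level for which $h\le c\,s(v)$.

**Table I.** Supremum of the crest factors served at each level.

| Rule | 1 bit | 2 bits | 3 bits | 4 bits | Dimension-free learning rate |
|---|---|---|---|---|---|
| Ceiling rule $b_1$ | 1 | 3 | 7 | 15 | Yes |
| $b_c$ as $c\uparrow\sqrt2$ | 1.41 | 4.24 | 9.90 | 21.2 | Yes, for each $c<\sqrt2$ |
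| AQUILA's rule $b_{\rm A}$ | 3 | 7 | 15 | 31 | No |

**Related works on quantized innovations.** Without skipping, (2) and (4) form the EF21 iteration [6]. Its analysis assumes a contractive compressor, meaning $\|v-Q(v)\|^2\le(1-\delta)\|v\|^2$. The 3PC framework [7] adds lazy aggregation, and [8] adds adaptive compression levels. Both still require contraction when the gradient does not change. Under contraction, [9] obtains dependence on the arithmetic mean of the smoothness constants, and [10] gives tight rates.

For the family $b_c$, these results give dimension-free guarantees only when $c<1$. Indeed, (1) gives $\|v-Q(v)\|\le c\|v\|$, and this bound is asymptotically attained. A coordinate vector in dimension $d=\lfloor c^2(2^j-1)^2\rfloor$, with $j$ large, has squared error $(d-1)/(2^j-1)^2\to c^2$.

Other analyses assume an absolute bound on the error [11], [12], or treat an operator that never enlarges it [13]. The factor $\sqrt d$ paid by fixed-rate scalar quantizers appears in [14]. Limit cycles of adaptive one-bit loops are familiar from scalar delta modulation [15].

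Our potential involves the ratio $\|v\|_1^2/(d\|v\|^2)$, which occurs in [16] as the contraction constant of the scaled sign. The proof of Theorem 4 uses the resisting-oracle method of [17]. We know of no earlier result that locates the convergence boundary for crest-factor rules.

## III. Adaptive Quantization Beyond Contraction

### A. The spread of the magnitudes

Let $\sigma(v)$ be the standard deviation of the numbers $|v_1|,\dots,|v_d|$, so that
$$\sigma(v)^2=s(v)^2-(\|v\|_1/d)^2 .$$
The next lemma shows that a large quantization error must have a smaller spread than the input had.

**Lemma 1.** *Let $v\ne0$ and $\varepsilon=v-Q_b(v)$. Put $s=s(v)$, $S=s(\varepsilon)^2$ and $D=h^2-s^2$. Then $\sigma(\varepsilon)\le\sigma(v)$, and*
$$4h^2\big(\sigma(v)^2-\sigma(\varepsilon)^2\big)\ge(S-D)(3S+D).\tag{6}$$

*Proof.* Let $x_i=|v_i|$ and $y_i=|\varepsilon_i|$, with means $\bar x$ and $\bar y$. The number $y_i$ is the distance from $x_i$ to $\{h,3h,\dots,R\}$. Hence $|y_i-y_j|\le|x_i-x_j|$. Squaring and averaging over $i,j$ gives $\sigma(\varepsilon)\le\sigma(v)$.

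Since $h$ is a grid point, $y_i\le|x_i-h|$. Therefore
$$0\le2h\bar x\le s^2+h^2-S .$$
Since $y_i\le h$, we also have $h\bar y\ge S$. These two inequalities give
$$4h^2\sigma(v)^2\ge4h^2s^2-(s^2+h^2-S)^2,\qquad4h^2\sigma(\varepsilon)^2\le4h^2S-4S^2 .$$
The difference of the right sides is $3S^2-2SD-D^2=(S-D)(3S+D)$. ∎

### B. A sufficient quantization level

Define the potential
$$\Phi(v)=\sqrt{5\|v\|^2-\tfrac4d\|v\|_1^2}=\sqrt{d\,\big(s(v)^2+4\sigma(v)^2\big)} .$$

**Theorem 1.** *The function $\Phi$ is $\sqrt5$-Lipschitz and satisfies $\|v\|\le\Phi(v)\le\sqrt5\|v\|$. If $1\le c<\sqrt2$ and $b\ge b_c(\rho(v))$, then*
$$\Phi\big(v-Q_b(v)\big)\le(1-\eta)\,\Phi(v),\qquad\eta=\frac{2-c^2}{15}.\tag{7}$$

*Proof.* The square $\Phi(v)^2$ is a quadratic form in the vector of magnitudes $|v|$, and its eigenvalues lie in $\{1,5\}$. The map $v\mapsto|v|$ is 1-Lipschitz. This proves the first assertions.

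Put $a=(2c^2-1)/3$. Then $a\ge1/3$ and $a\ge c^2-1$. In the notation of Lemma 1, we claim that
$$S-as^2\le4\big(\sigma(v)^2-\sigma(\varepsilon)^2\big).\tag{8}$$
If $S\le as^2$, this follows from $\sigma(\varepsilon)\le\sigma(v)$. Suppose instead that $S>as^2$. Then $3S+D\ge s^2+D=h^2$. Moreover, $h\le cs$ gives $S-D\ge S-as^2>0$. Now (6) implies (8).

Rearranging (8) yields
$$\Phi(\varepsilon)^2\le\Phi(v)^2-(1-a)\|v\|^2\le\Big(1-\frac{1-a}5\Big)\Phi(v)^2=(1-2\eta)\Phi(v)^2,$$
and (7) follows. ∎

**Algorithm 1** (Training with the rule $b_c$). Fix $c\in[1,\sqrt2)$ and set $q_m^{-1}=0$. In each round:

1. The server broadcasts $\theta^k$.
2. Each device computes (2) with $b_m^k=b_c(\rho(v_m^k))$.
3. Each device uploads $\Delta q_m^k$, unless $k\ge1$ and (3) holds.
4. The server applies (4).

For $c=1$, this is AQUILA with a ceiling in place of the floor. On any given innovation it spends at most one more bit per coordinate.

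## IV. Theoretical Derivation and Analysis

**Assumption 1.** *Each $\nabla f_m$ is $L_m$-Lipschitz, and $\frac1M\sum_mL_m\le L$, where $L>0$.*

**Assumption 2.** *$f^*=\inf f>-\infty$.*

Write $e_m^k=\nabla f_m(\theta^k)-q_m^k$ and $e^k=\nabla f(\theta^k)-q^k$. Also put
$$G_k=\|\nabla f(\theta^k)\|,\qquad\Delta=f(\theta^0)-f^*,\qquad\Gamma=\frac1M\sum_m\|\nabla f_m(\theta^0)\| .$$
We state the main estimate for a general potential, because Section V-D uses a second one.

**Lemma 2.** *Let Assumption 1 hold. Let $\Psi$ be $\Lambda$-Lipschitz, with $\Psi(0)=0$ and $\Psi\ge\|\cdot\|$. Suppose that $\Psi(\varepsilon_m^k)\le(1-\eta)\Psi(v_m^k)$ for all $m,k$, where $0<\eta\le1$. If*
$$\alpha\le\frac{\eta}{24\Lambda L},\qquad\beta\le\frac1{32\Lambda^2},$$
*then, with $\zeta=1-\eta/4$ and $E=\Lambda\Gamma$,*
$$f(\theta^{k+1})\le f(\theta^k)-\frac\alpha6G_k^2+6\alpha E^2\zeta^k.\tag{9}$$

*Proof.* Put $r=1-\eta/2$. Define $P_0=0$ and $P_{k+1}=\max\{rP_k,\|q^k\|\}$.

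*Step 1: the local errors.* Let $\gamma_m=\Lambda\sqrt{2\beta}+2\Lambda\alpha L_m/\eta$. We show by induction that
$$\Psi(e_m^k)\le r^k\Psi(e_m^0)+\gamma_mP_k .$$
The case $k=0$ is trivial. If the device skips in round $k\ge1$, then $e_m^k=\Delta q_m^k+\varepsilon_m^k$. By (3), $\|e_m^k\|\le\sqrt{2\beta}\,P_k$, which suffices.

If the device uploads, then $e_m^k=\varepsilon_m^k$ and $\|v_m^k-e_m^{k-1}\|\le\alpha L_mP_k$. Hence
$$\Psi(e_m^k)\le(1-\eta)\Psi(e_m^{k-1})+\Lambda\alpha L_mP_k .$$
The induction closes because $(1-\eta)P_{k-1}\le r^2P_{k-1}\le rP_k$ and $r\gamma_m+\Lambda\alpha L_m\le\gamma_m$.

The mean of the $\gamma_m$ is at most $\frac14+\frac1{12}=\frac13$. Also $\Psi(e_m^0)\le\Lambda\|\nabla f_m(\theta^0)\|$. Therefore
$$\|e^k\|\le\zeta^kE+P_k/3.\tag{10}$$

*Step 2: comparison with the gradient.* We show by induction that
$$P_k\le2G_k+3\zeta^kE.\tag{11}$$
This holds for $k=0$. If it holds for $k$, then (10) gives
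$$\|e^k\|\le\tfrac23G_k+2\zeta^kE,\qquad\|q^k\|\le\tfrac53G_k+2\zeta^kE.\tag{12}$$
Let $\omega=1+2\alpha L$. Since $\Lambda\ge1$, we have $\omega\le1+\eta/12$. Thus $\omega r\le\zeta$, $\frac53\omega\le2$ and $2\omega\le3\zeta$. It follows that
$$\omega P_{k+1}\le2G_k+3\zeta^{k+1}E .$$
Substituting $G_k\le G_{k+1}+\alpha LP_{k+1}$ proves (11) for $k+1$.

*Step 3: descent.* Smoothness and $\alpha L\le1$ give
$$f(\theta^{k+1})\le f(\theta^k)-\frac\alpha2G_k^2+\frac\alpha2\|e^k\|^2 .$$
By (12) and Young's inequality, $\|e^k\|^2\le\frac23G_k^2+12\zeta^{2k}E^2$. This proves (9). ∎

### A. Convergence in the non-convex case

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le c<\sqrt2$. Consider any policy that always satisfies $b_m^k\ge b_c(\rho(v_m^k))$. If*
$$\alpha\le\frac{2-c^2}{805L},\qquad\beta\le\frac1{160},$$
*then, with $\eta$ as in (7),*
$$\sum_{k=0}^\infty\|\nabla f(\theta^k)\|^2\le\frac{6\Delta}\alpha+\frac{720\,\Gamma^2}\eta .$$

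*Proof.* By Theorem 1, Lemma 2 applies with $\Psi=\Phi$ and $\Lambda=\sqrt5$, since $24\cdot15\sqrt5<805$. Sum (9) and use $\sum_k\zeta^k=4/\eta$. ∎

**Corollary 1.** *At the largest learning rate allowed by Theorem 2, Algorithm 1 achieves $\min_{k<K}\|\nabla f(\theta^k)\|\le\epsilon$ with*
$$K=O\!\left(1+\frac{L\Delta+\Gamma^2}{(2-c^2)\,\epsilon^2}\right).$$

**Remark** (Compared to EF21 and 3PC). The dependence on the mean smoothness constant matches [9]. The admissible range grows from $c<1$ to $c<\sqrt2$, which saves half a bit per coordinate at high resolution. Section V shows that this range cannot be extended.

### B. Convergence under the Polyak–Łojasiewicz condition

**Assumption 3.** *For some $0<\mu\le L$ and all $\theta$, $\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-f^*)$.*

**Theorem 3.** *Under Assumption 3 and the hypotheses of Theorem 2,*
$$f(\theta^K)-f^*\le\Big(1-\frac{\alpha\mu}3\Big)^K\Big(\Delta+\frac{240\,\alpha\Gamma^2}\eta\Big).$$

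*Proof.* Let $B=48\alpha E^2/\eta$, where $E^2=5\Gamma^2$, and put $W_k=f(\theta^k)-f^*+B\zeta^k$. By (9),
$$W_{k+1}\le(1-\alpha\mu/3)\big(f(\theta^k)-f^*\big)+(1-\eta/8)B\zeta^k .$$
Since $\alpha\mu/3\le\eta/8$, we obtain $W_{k+1}\le(1-\alpha\mu/3)W_k$. ∎

## V. Lower Bounds and Discussion

Throughout this section $0\le\beta\le5/4$. This range contains the three values selected for the experiments of [1].

In Sections V-A and V-B, we put $n=d-1$ and write vectors as pairs (head, bulk) in $\mathbb R\times\mathbb R^n$. We fix $z\in\{-1,0,1\}^n$ whose entries sum to zero and which has at most one zero entry.

A *helper* is a device with a linear loss whose gradient entries all have the same magnitude. At any level, its gradient is transmitted exactly in round 0, and its later innovations vanish. Two helpers can have as their total gradient any vector whose entries take at most two magnitudes $A$ and $B$. Indeed, such a vector equals $\frac{A+B}2\xi+\frac{A-B}2\xi'$ for two sign vectors $\xi,\xi'$.

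### A. Arbitrary policies

**Theorem 4.** *Fix $j\ge1$ and put $N=2^j-1$. Suppose that a policy uses at most $j$ bits whenever $\rho(v_m^k)\le\sqrt2N$. Let $\alpha,L>0$ and*
$$\sqrt{d-2}\ \ge\ \frac{240N^2}{\min\{1,\alpha L\}} .$$
*Then there is a five-device instance satisfying Assumptions 1 and 2 for which $\|\nabla f(\theta^k)\|\ge1$ for every $k$.*

*Proof.* Let $u=(0,2\cdot\mathbf 1+z)$ and $\theta^0=0$. Give device 1 the loss
$$f_1(\theta)=5\big(\langle u,\theta\rangle+\varphi(\theta)\big).$$
Add four helpers with total gradient $-5u$, using two for $(0,2\cdot\mathbf 1)$ and two for $(0,z)$. Then $f=\varphi$.

We first run the policy while prescribing $\varphi(\theta^k)=0$ and $\nabla\varphi(\theta^k)=(g_k,0)$. We then construct a function with these values.

*Step 1: keeping $z$ out of the messages.* We maintain
$$v_1^k=5(\pm R_k,\ t_k\mathbf 1+z),\qquad1<|t_k|\le5N^2,$$
starting from $t_0=2$. We omit the factor 5 when describing the quantizer.

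Given $t=|t_k|$, let $r=\min\{t+2,\sqrt{2t^2+2}\}$. Since $t>1$, we have $r>t+1$. Choose
$$R_k=\begin{cases}Nr,&t\le3N,\\ r,&t>3N.\end{cases}$$
Then $2<R_k\le7N^2$, and $R_k$ is the quantization range.

Starting from $g_{-1}=0$, put $g_k=g_{k-1}-R_k$ if this number is at least 1. Otherwise put $g_k=g_{k-1}+R_k$. Thus $1\le g_k\le15N^2$. The head is transmitted exactly in every round, so its innovation is $g_k-g_{k-1}=\pm R_k$, as required.

The mean square of the innovation is
$$\frac{R_k^2+nt^2+\|z\|^2}{d}\ge t^2+1 .$$
Its crest factor is therefore at most $Nr/\sqrt{t^2+1}\le\sqrt2N$. The policy must choose a level with $R_k/N\le h\le R_k$. There are two cases.

- If $t\le3N$, then $h>t+1$. Every bulk entry rounds to $h\operatorname{sign}(t_k)$. The bulk error is $t_{k+1}\mathbf 1+z$, with $|t_{k+1}|=h-t\in(1,5N^2]$.
- If $t>3N$, then $h>3$ and all bulk magnitudes lie in $[R_k-3,R_k)$. Every bulk entry rounds to $R_k\operatorname{sign}(t_k)$. The bulk error has the same form, with $|t_{k+1}|=r-t\in(1,2]$.

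The bulk gradient is constant, so this error is the next bulk innovation. The helpers have no error, and hence
$$q^k=(g_k,\ -t_{k+1}\mathbf 1-z).\tag{13}$$

Device 1 never skips. For $k\ge1$, the left side of (3) is at least $\frac12\|v_1^k\|^2\ge\frac{25}2\|t_k\mathbf 1+z\|^2$. Since $g_{k-1}^2\le n\le\|t_k\mathbf 1+z\|^2$, the right side is at most $2\beta\|t_k\mathbf 1+z\|^2$.

*Step 2: constructing the loss.* By (13), each round advances the iterate by $\alpha\|z\|$ in the unit direction $(0,z)/\|z\|$. The open balls of radius $\delta=\alpha\|z\|/2$ around the iterates are therefore disjoint.

Let $\psi(x)=x_0(1-\|x\|^2)_+^2$, where $x_0$ is the head of $x$. This function is continuously differentiable, with $\psi(0)=0$ and $\nabla\psi(0)=(1,0)$. Inside the unit ball, its Hessian has norm at most
$$12\|x\|(1-\|x\|^2)+8\|x\|^3\le8 .$$
Define
$$\varphi(\theta)=\sum_{k\ge0}g_k\,\delta\,\psi\big((\theta-\theta^k)/\delta\big).$$
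This function is bounded and has the prescribed values and gradients, so the deterministic policy follows the trajectory of Step 1. Its gradient is Lipschitz with constant at most
$$\frac{120N^2}{\delta}\le\frac{240N^2}{\alpha\sqrt{d-2}}\le L .$$
Finally, $\|\nabla f(\theta^k)\|=g_k\ge1$. ∎

Theorems 2 and 4 meet at $\rho=\sqrt2\,(2^b-1)$. Theorem 4 also covers every policy whose levels are bounded independently of $d$.

### B. Strongly convex quadratics

For rules, failure occurs already on well-conditioned quadratics. The same construction determines the order of the learning rate below the threshold.

**Theorem 5.** *Suppose that a rule assigns a level $b\ge2$ to some crest factor $\rho$. Put $N=2^b-1$, $\gamma=\rho/N$ and $a=\min\{1,\alpha L/2\}$, and assume that*
$$\gamma(1+a/2)>\sqrt2 .$$
*For every sufficiently large odd $d$, there is an instance with three convex quadratic losses such that:*

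- *Assumption 1 holds, and $f$ is strongly convex with condition number at most 3;*
- *$\|\nabla f(\theta^k)\|\ge\|\nabla f(\theta^0)\|>0$ for all $k$.*

*If $\gamma\ge2$, the gradient norm grows exponentially.*

*Proof.* Let $T=(d/\gamma^2-N^2)/n$, which tends to $\gamma^{-2}$ as $d\to\infty$. For $g\ge1$, define
$$\nu(g)=\frac1{1+g}\Big(1+\frac{ag}{1+g}\Big).$$
The hypothesis says that $\gamma^{-2}<2\nu(1)^2$. Hence $0<T<2\nu(1)^2$ for large $d$.

If $T\ge\nu(1)^2$, take $g=1$ and $\tau=\sqrt{T-\nu(1)^2}$. Otherwise take $\tau=0$ and, by continuity, choose $g>1$ with $\nu(g)=\sqrt T$. In this second case $g\le2/\sqrt T$, so $g$ stays bounded as $d$ grows. Writing $\nu=\nu(g)$, in both cases
$$\nu^2+\tau^2=T,\qquad0\le\tau<\nu\le3/4 .$$

Set $w=(N,\mathbf 1)$, $u=(N,\nu\mathbf 1)$ and $y=(0,\tau z)$. Since $n$ is even, $z$ has no zero entry. Define
$$v^k=(-g)^ku+y .$$
Either $y=0$ or $g=1$, so $v^k=(-g)^k(u\pm y)$. Its crest factor is $N\sqrt{d/(N^2+nT)}=\rho$. The vectors $u\pm y$ have range $N$, so $h=1$ for them, and their bulk entries lie in $(0,3/2)$. Consequently,
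$$Q_b(v^k)=(-g)^kw .$$

Let $A$ be a scalar multiple of a reflection, chosen so that $Aw=((1+g-a)N,0)$. Its norm is $(1+g-a)N/\|w\|$, which is at most $a/2$ for large $d$. Then $H=(aI+A)/\alpha$ is symmetric positive definite, has norm at most $L$, and has condition number at most 3. Moreover,
$$\alpha Hw=\big((1+g)N,\ a\mathbf 1\big).$$

Take $\theta^0=0$ and $f_1(\theta)=3\big(\frac12\theta^\top H\theta+\langle v^0,\theta\rangle\big)$. Add two helpers with total gradient $-3w/(1+g)$. We claim that
$$v_1^k=3v^k,\qquad q^k=(-g)^k\frac g{1+g}\,w .$$
Both identities hold at $k=0$. The first propagates because the definition of $\nu$ gives
$$v^k-Q_b(v^k)-\alpha Hq^k=(-g)^k\Big(u-w-\frac g{1+g}\alpha Hw\Big)+y=v^{k+1} .$$
Device 1 then uploads, since $\|\Delta q_1^{k+1}\|=3g^{k+1}\|w\|\ge6\|q^k\|$. Thus $q^{k+1}=q^k+(-g)^{k+1}w$, which is the second identity.

It follows that
$$\nabla f(\theta^k)=q^k+v^k-Q_b(v^k)=(-g)^k\Big(u-\frac w{1+g}\Big)+y .$$
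The two terms are orthogonal, and the first is nonzero. This proves the lower bound. If $\gamma\ge2$, then $T<\nu(1)^2$ for large $d$, so $g>1$. ∎

**Corollary 2.** *Let $1\le c<\sqrt2$ and $\beta\le1/160$. Consider the learning rates at which $b_c$ gives $\nabla f(\theta^k)\to0$ on all instances satisfying Assumptions 1 and 2, in all dimensions. Their supremum lies between*
$$\frac{2-c^2}{805L}\qquad\text{and}\qquad\frac{2(2-c^2)}L .$$

*Proof.* Theorem 2 gives the lower bound. For the upper bound, apply Theorem 5 at $\rho=3c$, where $b_c=2$ and $\gamma=c$. If $\alpha L\ge2(2-c^2)$, then $a\ge2-c^2$. Hence
$$c(1+a/2)\ge c+(\sqrt2-c)\frac{c(\sqrt2+c)}2>\sqrt2 .\qquad∎$$

AQUILA assigns two bits to $\rho=6$, where $\gamma=2$. At every learning rate it therefore diverges exponentially on some quadratic of condition number at most 3. This remains true if its level is forced to be at least two.

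### C. AQUILA from a random initialization

The preceding instances are tuned to the method. AQUILA's rule also fails on identical devices from a typical starting point.

**Lemma 3.** *Let $f_m(\theta)=\frac12\|\theta\|^2$ for every $m$, and let $\alpha>0$. Let $x=|\theta^0|$ have smallest entry $x_-$ and largest entry $x_+$, with $0<x_-<\min\{1,\alpha\}x_+$. Suppose that no device skips, and that one bit is used at all crest factors up to*
$$\rho^\circ=\max\{\rho(x-x_-\mathbf 1),\ \rho(x_+\mathbf 1-x)\}.$$
*Then $\theta^k-\theta^0$ is always a multiple of $\operatorname{sign}(\theta^0)$. In particular, $\|\theta^k\|^2\ge d\,\sigma(\theta^0)^2$.*

*Proof.* No rounding ties occur below, so we may flip coordinates and assume $\theta^0=x$. Put $D=x_+-x_-$. Adding a positive constant to a nonnegative vector cannot increase its crest factor, because no entry decreases relative to the maximum.

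We show by induction that $\theta^k-x$ is a multiple of $\mathbf 1$ and that $q^k=(-1)^ku_k\mathbf 1$ with $u_k>0$. Here $(-1)^ku_k$ is the largest entry of $\theta^k$ for even $k$, and the smallest entry for odd $k$. Round 0 uses one bit and gives $u_0=x_+$.

By the induction hypothesis, the innovation in round $k+1$ is
$$-(x_+\mathbf 1-x)-\alpha u_k\mathbf 1\quad(k\text{ even}),\qquad(x-x_-\mathbf 1)+\alpha u_k\mathbf 1\quad(k\text{ odd}).$$
It has constant sign, range $D+\alpha u_k$, and crest factor at most $\rho^\circ$. The message is therefore a multiple of $\mathbf 1$ that reproduces the extreme entry exactly. This gives the asserted form of $q^{k+1}$, with
$$u_{k+1}=D-(1-\alpha)u_k .$$
Positivity is clear if $\alpha\ge1$. If $\alpha<1$, then $u_1=\alpha x_+-x_-\in(0,D]$, and the recursion preserves this interval. ∎

**Theorem 6.** *Run AQUILA on $f_m(\theta)=\frac12\|\theta\|^2$ with any fixed $\alpha\in(0,1]$. Draw $\theta^0$ uniformly from $[-1,1]^d$. With probability tending to one exponentially fast in $d$, no device ever skips and*
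$$f(\theta^k)\ge f(\theta^0)/5\qquad\text{for all }k .$$

*Proof.* By Hoeffding's inequality and independence, the following hold with the stated probability:

- $0<x_-<\alpha/200$ and $x_+>199/200$;
- the mean of the $x_i$ lies in $[0.499,0.501]$;
- the mean of the $x_i^2$ lies in $[0.33,0.34]$.

Then $D>0.99$ and $\sigma(\theta^0)^2\ge0.078$. Both $x-x_-\mathbf 1$ and $x_+\mathbf 1-x$ have mean square at least $0.078+0.494^2>0.32$. Hence $\rho^\circ<1.8$, whereas AQUILA uses one bit for all $\rho<3$.

Along the trajectory of Lemma 3, each quantization error is one of these two vectors up to signs. The left side of (3) is therefore at least $(0.99^2+0.32)d>1.3d$. The right side is at most $1.25d$, because $u_k\le1$. By induction, no device skips.

Lemma 3 now gives $f(\theta^k)/f(\theta^0)\ge0.078/0.34>1/5$. ∎

**Remark** (Compared to the analysis of AQUILA). Assumption 3 of [1] constrains the quantization errors only in rounds where some device skips, so it is vacuous in this example. For rounds without skipping, Corollary 2 of [1] asserts a decrease of $\frac\alpha2\|\nabla f(\theta^k)\|^2$ at small $\alpha$. Theorem 6 contradicts that assertion. Its proof uses Young's inequality to bound from above a squared norm whose coefficient, $\frac L2-\frac1{2\alpha}$, is negative. Our result concerns the specified algorithm with exact gradients and makes no claim about the experiments in [1].

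### D. The three regimes

Set $\beta=0$ and $L=1$, and consider a nondecreasing rule $b$. Define
$$\rho_j=\sup\{\rho\ge1:b(\rho)\le j\},\qquad c^*=\sup_{j\ge1}\frac{\rho_j}{2^j-1}.$$
Let $\alpha^*(d)$ be the supremum of the learning rates at which $\nabla f(\theta^k)\to0$ on every $d$-dimensional instance satisfying Assumptions 1 and 2. We take $\sup\varnothing=0$.

**Corollary 3.** *As $d\to\infty$, with constants depending only on the rule,*
$$\alpha^*(d)=\begin{cases}\Theta(1),&c^*<\sqrt2,\\ \Theta(d^{-1/2}),&\rho_1<\sqrt2<c^*,\\ 0\ \text{ for all large }d,&\rho_1>\sqrt2.\end{cases}$$

*Proof.* In the first case, Theorem 2 with $c=\max\{1,c^*\}$ gives the lower bound. On $\frac12\|\theta\|^2$ with $\theta^0=\mathbf 1$, quantization is exact, so $\alpha^*(d)\le2$.

In the second case, some $j$ has $\rho_j>\sqrt2(2^j-1)$, and Theorem 4 gives the upper bound. For the lower bound, use
$$\Psi(v)=\sqrt d\,\|v\|_\infty+\|v\|,$$
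which is $(\sqrt d+1)$-Lipschitz. At any level $b\ge2$, we have $h\le R/3$ and hence $\Psi(\varepsilon)\le\frac23\Psi(v)$.

At level one, $|\varepsilon_i|=R-|v_i|$. Thus $\|\varepsilon\|_\infty\le R$ and $\varepsilon_i^2\le R^2-v_i^2$. It follows that $\|\varepsilon\|\le\kappa\|v\|$, where $\kappa=\sqrt{(\rho_1^2-1)_+}<1$. At this level we also have $\Psi(v)\le3\|v\|$. Lemma 2 therefore applies with $\eta=(1-\kappa)/3$.

In the third case, let $\lfloor d/2\rfloor$ entries of $\theta^0$ equal 1, and let the others equal $\min\{1,\alpha\}/2$. Then $\rho^\circ=\sqrt{d/\lfloor d/2\rfloor}$, which is below $\rho_1$ for large $d$, independently of $\alpha$. Lemma 3 shows that every learning rate fails. ∎

For AQUILA, $\rho_1=3$, so the last argument works in every dimension $d\ge2$. The middle case shows that one threshold placed too high loses the whole benefit of adaptivity in the worst-case learning rate. Its order in $d$ is then the same as for a constant two bits.

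**Remark** (Scope). The lower bounds concern the quantizer of Definition 1 in the undamped loop (2)–(4). Other compressors achieve a dimension-free contraction with $O(1)$ bits per coordinate [18]. Damping the memory update, as in [19], [20], is another way to repair AQUILA. Indeed, $\langle Q_b(v),v\rangle\ge\frac12\|v\|^2$, and AQUILA's levels give $\|Q_b(v)\|\le4\|v\|$, so $Q_b/32$ is contractive.

## VI. Conclusions and Future Work

For the quantizer and update used by AQUILA, the boundary for dimension-free convergence is $\rho=\sqrt2\,(2^b-1)$. Below it, a large quantization error is paid for by a drop in the spread of the magnitudes. At and above it, a smooth loss can keep one direction of its gradient out of its device's messages forever. AQUILA's formula has the right dependence on the crest factor, and rounding it upward places it on the convergent side.

We have not optimized the numerical constants in the conditions on $\alpha$ and $\beta$. In particular, Theorem 2 does not reach the values of $\beta$ used experimentally in [1]. The largest admissible $\beta$, and the corresponding boundaries for randomized policies and stochastic rounding, remain open.
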